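# Safe Learning-based Model Predictive Control That Competes with Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controller that learns the dynamics of a system online can only use inputs that it is able to certify as safe. Koller et al. showed that Gaussian process confidence intervals, propagated along a trajectory back to a safe set, give safety at all times with high probability. However, their theorem does not bound how much is lost in this propagation. In this paper, we prove the same safety guarantee together with such a bound. Given a reference trajectory, our controller solves one semidefinite program of polynomial size. It admits every input from which *any* feedback strategy could return to the safe set near the reference when the confidence intervals are widened by a factor $1+\eta$ and by an explicit linearization remainder. The constant $\eta>0$ is arbitrary and does not depend on the horizon, the dimension or the kernel. For quadratic feedback the best factor is exactly $\sqrt{\pi/2}$, whereas affine feedback attains no constant factor. Moreover, no polynomial-time controller can avoid a remainder term unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

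## I. Introduction

An agent that learns to control a physical system has to respect constraints long before its model is accurate. Koller, Berkenkamp, Turchetta, Boedecker and Krause [1] achieve this with model predictive control (MPC). They apply an input only if a tube of ellipsoids leads from it back to a known safe set, and their main theorem states that the system is then safe for all times with high probability.

A controller that never explores has this property too, so the value of a safety theorem depends on which inputs it permits. In [1], inputs are lost because reachable sets are over-approximated at every step and because the feedback is affine with fixed gains. Min–max MPC over arbitrary feedback has neither defect, but it is intractable.

In this paper, we strengthen the theorem of [1] for Gaussian process (GP) models. We give a scheme with the same safety guarantee that is also nearly as permissive as min–max MPC and has polynomial size (Theorem 11). The reason is that GP confidence intervals are the projections of a single ellipsoid. We show that every strategy that is safe for the *box* of intervals can be averaged into a causal polynomial of low degree that is safe for almost the whole *ellipsoid*. The averaging also produces a sum-of-squares certificate, so convex optimization finds such a polynomial without knowing the strategy.

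The comparison holds in a corridor around a given reference trajectory, and we prove that such a restriction is necessary for nonlinear systems. The search for a good reference remains a non-convex problem, as in [1], but safety does not depend on how well it is solved. Our results are theoretical, and we report no experiments.

*Outline:* We discuss earlier work in Sec. II, state the problem in Sec. III and collect background in Sec. IV. Sec. V develops the predictions, and Sec. VI proves the main theorem. Sec. VII contains separations and lower bounds, Sec. VIII treats implementation, and Sec. IX concludes.

## II. Related Work

One line of work obtains safety by treating pointwise confidence bounds as disturbances. It includes the ellipsoidal tubes of [1], predictive safety filters [2] and the contraction-based tubes of Dubied et al. [3], which also ensure recursive feasibility. These works do not bound their conservatism relative to arbitrary feedback. Reachability analysis [4] and min–max feedback MPC [5] do optimize over all feedback laws, at a cost that is exponential in the dimension or the horizon. Prajapat et al. [6] guarantee exploration and near-optimal performance, assuming that planning problems over all pessimistically safe policies can be solved.

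In contrast, a second line exploits the correlation of model errors along a trajectory. Hewing et al. [7] use the joint posterior covariance for approximate predictions, and we use the same matrix. Sampling-based methods [8], [9] give rigorous guarantees and can be less conservative than interval methods. However, for Matérn kernels the sample bound of [8] is exponential in a power of the inverse accuracy, and the MPC scheme there uses open-loop inputs or a prescribed feedback.

Feedback synthesis has also been studied in robust optimization. Fully adjustable problems are NP-hard [10], while affine disturbance feedback leads to convex programs [10], [11] and can be combined with bounds on linearization errors [12]. The polynomial feedback laws and sum-of-squares constraints that we use are due to Bertsimas, Iancu and Parrilo [13], who assess their quality numerically. General approximation ratios for affine and piecewise affine laws grow with the dimension [14], [15]. Those ratios compare laws on the same uncertainty set, whereas we compare two sets that express the same statistical guarantee.

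Our averaging argument builds on the Gaussian sign identity behind Grothendieck's inequality and Nesterov's $\pi/2$ theorem [16], [17], and on the use of positive kernels to produce sum-of-squares certificates [18]. The new ingredient is a kernel that also preserves causality and reproduces the model errors exactly.

## III. Problem Statement

We adopt the setting of [1] with a GP model. The system is

$$x_{n+1}=f(z_n)=h(z_n)+g(z_n),\qquad z_n=(x_n,u_n)\in\mathbb R^p\times\mathbb R^q, \tag{1}$$

where $h$ is known and $g$ is not. States and inputs must stay in sets $\mathcal X$ and $\mathcal U$, each given by finitely many linear inequalities. As in [1], the state is available for feedback, while the model is trained on noisy observations of $f(z_n)$.

**Assumption 1.** *The function $(z,j)\mapsto g_j(z)$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a continuous kernel $k$. When the coordinates of the observations are revealed one at a time, each noise term is conditionally $\lambda$-sub-Gaussian, with $\lambda>0$.*

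**Assumption 2.** *A polyhedron $\mathcal X_{\rm safe}\subseteq\mathcal X$ and a controller $\pi_{\rm safe}$ are known. From any state in $\mathcal X_{\rm safe}$, the system under $\pi_{\rm safe}$ satisfies the state and input constraints forever.*

**Definition 3** ([1])**.** *The system is $\delta$-safe under a controller if $\Pr[\,\forall n:\ z_n\in\mathcal X\times\mathcal U\,]\ge1-\delta$.*

After $n$ observations, the model provides intervals $\mu_{n,j}(z)\pm\beta_n\sigma_{n,j}(z)$ for $g_j(z)$. We write $F=h+\mu_n$, and we let $t$ count steps from the current state $x$. The next definition describes what can be certified when the form of the feedback and the computation are unrestricted.

**Definition 4.** *Consider a corridor $\mathcal Z_0,\dots,\mathcal Z_{T-1}\subseteq\mathcal X\times\mathcal U$ with $T\ge1$, and a tolerance given by functions $w_{t,j}\ge0$. Arbitrary maps $u_t=\pi_t(x_0,\dots,x_t)$ form a return strategy if every sequence with $x_0=x$ and*

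$$|x_{t+1,j}-F_j(z_t)|\le w_{t,j}(z_t),\qquad 0\le t<T,\quad 1\le j\le p, \tag{2}$$

*satisfies $z_t\in\mathcal Z_t$ for $t<T$ and $x_T\in\mathcal X_{\rm safe}$.*

Tube methods search a small family of return strategies for the tolerance $\beta_n\sigma_n$, and min–max MPC searches all of them. If the $\mathcal Z_t$ are disjoint, every error sequence within this tolerance comes from one fixed function inside the intervals. In that case the definition loses nothing by letting the errors vary in time.

Our goal is a tractable $\delta$-safe controller that permits the first input of every return strategy whose tolerance is slightly larger than $\beta_n\sigma_n$. All methods are compared at the same $\mu_n$, $\sigma_n$ and $\beta_n$.

## IV. Background

In this section, we recall the confidence set of a GP and prepare two facts about polynomials.

### A. Gaussian Processes and RKHS

Let $\phi_j(z)=k(\cdot,(z,j))$ and $V_n=I+\lambda^{-2}\sum_{i<n}\sum_j\phi_j(z_i)\otimes\phi_j(z_i)$. Let $\mu_n$ be the GP posterior mean for noise variance $\lambda^2$. The posterior covariance is $k_n((z,j),(z',l))=\langle\phi_j(z),V_n^{-1}\phi_l(z')\rangle$, with diagonal $\sigma_{n,j}^2(z)$. We denote the prior kernel matrix of the data by $K_n$.

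**Lemma 5** ([19, Thm. 3.11])**.** *Let $\delta\in(0,1)$ and $\beta_n=B+\sqrt{\ln\det(I+\lambda^{-2}K_n)+2\ln(1/\delta)}$. Under Assumption 1, with probability at least $1-\delta$, we have $\|V_n^{1/2}(g-\mu_n)\|\le\beta_n$ for all $n$.*

We call this the *confidence event*. For fixed $n$, set $\psi_j(z)=\beta_nV_n^{-1/2}\phi_j(z)$, so that $\|\psi_j(z)\|=\beta_n\sigma_{n,j}(z)$. On the confidence event there is a single $\vartheta\in\mathcal H$ with $\|\vartheta\|\le1$ such that

$$f_j(z)=F_j(z)+\langle\psi_j(z),\vartheta\rangle\qquad\text{for all }z,j. \tag{3}$$

The usual intervals follow from (3) by the Cauchy–Schwarz inequality, so using (3) directly has no statistical cost. All inner products of the $\psi_j(z)$ are values of $\beta_n^2k_n$.

### B. Polynomials

Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^N$. For even $D\ge2$, define

$$\mathcal C_D=\{a+(1-\|\theta\|^2)\,b:\ a,b\text{ sums of squares in }\theta,\ \deg a\le D,\ \deg b\le D-2\}.$$

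These polynomials are nonnegative on $\mathbb B$. Membership in $\mathcal C_D$ is a linear condition on two positive semidefinite Gram matrices of order at most $(N+1)^{D/2}$.

We also need a polynomial upper bound on the absolute value. Such one-sided approximations are classical in the theory of Gaussian quadrature, and we include a proof to obtain explicit constants. Throughout, $\zeta\sim\mathcal N(0,1)$.

**Lemma 6.** *For every even $D\ge2$ there is an even polynomial $P_D(y)\ge|y|$ of degree at most $D$ such that $\kappa_D:=\mathbb EP_D(\zeta)/\mathbb E|\zeta|$ satisfies*

$$\kappa_2=\sqrt{\pi/2},\qquad 1\le\kappa_D\le1+8/D.$$

*Proof.* For $D\le4$, take $P_D(y)=(1+y^2)/2$. Otherwise let $m=\lfloor(D+2)/4\rfloor\ge\max\{2,D/4\}$. Define $G$ by $G(y^2)=\mathrm{He}_{2m}(y)/\mathrm{He}_{2m}(0)$, where $\mathrm{He}_{2m}$ is the Hermite polynomial for the law of $\zeta$. For $\omega\ge0$,

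$$G(-\omega)=\sum_{i=0}^m\binom mi\frac{\omega^i}{(2i-1)!!}\ge1+m\omega+\frac{m^2\omega^2}{12}\ge\Big(1+\frac{m\omega}4\Big)^2.$$

Set

$$P_D(y)=|y|+\frac1\pi\int_0^\infty\frac{\sqrt\omega\,G(y^2)^2}{(y^2+\omega)\,G(-\omega)^2}\,d\omega=\frac1\pi\int_0^\infty\frac{y^2+\omega\,G(y^2)^2/G(-\omega)^2}{y^2+\omega}\,\frac{d\omega}{\sqrt\omega}.$$

The last numerator vanishes at $y^2=-\omega$, so the integrand is a polynomial in $y^2$ of degree at most $2m-1$. The integral converges for every $y$. Hence $P_D$ is an even polynomial of degree at most $4m-2\le D$, and $P_D(y)\ge|y|$.

Write $\tau=\zeta^2$. The identity $\mathbb E\,\mathrm{He}_{2m}(c\zeta)=\mathrm{He}_{2m}(0)(1-c^2)^m$ gives, for $a>0$,

$$\mathbb E[G(\tau)e^{-a\tau}]=(2a)^m(1+2a)^{-m-1/2}\le(2a)^{-1/2}.$$

Since $G(\tau)$ is orthogonal to the lower-degree polynomial $(G(\tau)-G(-\omega))/(\tau+\omega)$,

$$\mathbb E\frac{G(\tau)^2}{\tau+\omega}=G(-\omega)\int_0^\infty e^{-a\omega}\,\mathbb E[G(\tau)e^{-a\tau}]\,da\le G(-\omega)\sqrt{\frac\pi{2\omega}}.$$

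Thus $\mathbb EP_D(\zeta)-\mathbb E|\zeta|\le(2\pi)^{-1/2}\int_0^\infty d\omega/G(-\omega)\le(2\pi)^{-1/2}\,4/m$. Dividing by $\mathbb E|\zeta|=\sqrt{2/\pi}$ gives $\kappa_D\le1+2/m$. ∎

## V. Robust Multi-step Ahead Predictions

We enclose the entire sequence of model errors in one ellipsoid and propagate it without further approximation. We then show that polynomial feedback on this ellipsoid can imitate any return strategy.

### A. One-step ahead predictions

Given reference points $\bar z_0,\dots,\bar z_{T-1}$ and radii $r_t\in[0,\infty]$, we use the corridor

$$\mathcal Z_t=\{z\in\mathcal X\times\mathcal U:\ \|z-\bar z_t\|_\infty\le r_t\}. \tag{4}$$

We choose affine maps $\ell_t$ and finite *remainders* $\rho_{t,j}\ge0$ with

$$|F_j(z)-\ell_{t,j}(z)|+\|\psi_j(z)-\psi_j(\bar z_t)\|\le\rho_{t,j}\qquad\text{for all }z\in\mathcal Z_t. \tag{5}$$

Any such bounds may be used. For smooth models they are of higher order than the confidence intervals.

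**Lemma 7.** *Let $M,\varepsilon>0$ and $a=\sqrt{2\varepsilon/M}$. Suppose that the first-order Taylor remainders of $F_j$ and $\psi_j$ at $\bar z_t$ are at most $\frac M2\|z-\bar z_t\|_\infty^2$ for $\|z-\bar z_t\|_\infty\le\max\{r_t,a\}$. Suppose also that $\beta_n\sigma_{n,j}(z)\le\varepsilon$ for $\|z-\bar z_t\|_\infty\le a$. If $\ell_t$ is the linearization of $F$ at $\bar z_t$, then (5) holds with*

$$\rho_{t,j}=Mr_t^2+\sqrt{2M\varepsilon}\,r_t.$$

*Proof.* For $\|v\|_\infty=1$, subtracting the expansions of $\psi_j$ at $\bar z_t\pm av$ gives $2a\|\psi_j'(\bar z_t)v\|\le2\varepsilon+Ma^2=4\varepsilon$. Hence $\|\psi_j'(\bar z_t)v\|\le\sqrt{2M\varepsilon}$. Adding the two Taylor remainders yields (5). ∎

For fixed $M$ and a corridor of radius $O(\varepsilon)$, the remainder is therefore $O(\varepsilon^{3/2})$.

### B. Multi-step ahead predictions

Let $N=pT$, and identify the pair $(t,j)$ with the index $i=pt+j$. Let $K\in\mathbb R^{N\times N}$ be the Gram matrix of the vectors $\psi_j(\bar z_t)$. For a parameter $\alpha>0$, define

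$$S=(1+\alpha)\Big(K+\frac N\alpha\operatorname{diag}(\rho_1^2,\dots,\rho_N^2)\Big)=LL^\top. \tag{6}$$

Here $L$ is the lower triangular Cholesky factor, whose $i$th column vanishes whenever $L_{ii}=0$.

**Lemma 8.** *Let $e_{t,j}=\langle\psi_j(\bar z_t),\vartheta\rangle+b_{t,j}$ with $\|\vartheta\|\le1$ and $|b_{t,j}|\le\rho_{t,j}$. Then the recursion*

$$\theta_i=\Big(e_i-\sum_{l<i}L_{il}\theta_l\Big)\Big/L_{ii},\qquad\theta_i=0\ \text{ if }L_{ii}=0, \tag{7}$$

*gives a vector $\theta\in\mathbb B$ with $L\theta=e$.*

*Proof.* For every $c\in\mathbb R^N$,

$$c^\top e\le\sqrt{c^\top Kc}+\Big(N\sum_ic_i^2\rho_i^2\Big)^{1/2}\le\sqrt{c^\top Sc},$$

where we used $(a+b)^2\le(1+\alpha)(a^2+b^2/\alpha)$. The right side is the support function of $L\mathbb B$, so $e=L\theta$ for some $\theta\in\mathbb B$. Setting $\theta_i=0$ whenever $L_{ii}=0$ preserves both properties, and the resulting vector satisfies (7). ∎

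### C. Predictions under polynomial feedback laws

A *plan of degree $D$* consists of $\mathbb R^q$-valued polynomials $U_0,\dots,U_{T-1}$ of degree at most $D$, where $U_t$ depends only on $\theta_1,\dots,\theta_{pt}$. In particular, $U_0$ is constant. The predicted states are

$$X_0=x,\qquad X_{t+1}(\theta)=\ell_t(X_t(\theta),U_t(\theta))+(L\theta)_t, \tag{8}$$

where $(L\theta)_t\in\mathbb R^p$ is the block of step $t$. Each $X_t$ is a polynomial of degree at most $D$ in $\theta_1,\dots,\theta_{pt}$, and its coefficients are affine in those of the plan.

To execute the plan, we record the errors $e_t=x_{t+1}-\ell_t(z_t)$. At step $t$, we compute $\theta_1,\dots,\theta_{pt}$ from $e_0,\dots,e_{t-1}$ by (7) and apply $U_t(\theta)$.

### D. Safety constraints

We call a plan *valid* if $(X_t,U_t)(\theta)\in\mathcal Z_t$ for $t<T$ and $X_T(\theta)\in\mathcal X_{\rm safe}$, for all $\theta\in\mathbb B$.

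**Lemma 9.** *On the confidence event, executing a valid plan on (1) produces the trajectory $x_t=X_t(\theta)$, $u_t=U_t(\theta)$ for some $\theta\in\mathbb B$. In particular, the trajectory satisfies the constraints and ends in $\mathcal X_{\rm safe}$.*

*Proof.* Let $\theta^{(t)}$ consist of the $pt$ coordinates computed at step $t$, padded with zeros. We show by induction that $\theta^{(t)}\in\mathbb B$ and $x_t=X_t(\theta^{(t)})$. This is clear for $t=0$.

If it holds up to $t<T$, then $z_l\in\mathcal Z_l$ for $l\le t$ by validity. By (3) and (5), the errors $e_0,\dots,e_t$ have the form required in Lemma 8. Extend them to the full horizon with $b_{l,j}=0$ for $l>t$. Then $\theta^{(t+1)}$ is a truncation of the vector in Lemma 8, so it lies in $\mathbb B$. As $L$ is lower triangular, $(L\theta^{(t+1)})_t=e_t$, and (8) gives $x_{t+1}=X_{t+1}(\theta^{(t+1)})$. Finally, take $\theta=\theta^{(T)}$. ∎

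### E. From arbitrary to polynomial feedback

The response of a strategy to extreme errors is a function on the vertices $\{\pm1\}^N$ of a box. The next lemma turns such functions into polynomials on the ball.

**Lemma 10.** *For every even $D\ge2$ there is a linear map $\mathcal A$ from functions $\Gamma:\{\pm1\}^N\to\mathbb R$ to polynomials in $\theta$ of degree at most $D$ with the following properties.*

- *(a) $\mathcal A1=1$.*
- *(b) If $\Gamma\ge0$, then $\mathcal A\Gamma\in\mathcal C_D$.*
- *(c) If $\Gamma(s)$ depends only on $s_1,\dots,s_i$, then $\mathcal A\Gamma$ depends only on $\theta_1,\dots,\theta_i$.*
- *(d) The coordinate functions satisfy $\kappa_D\sqrt{S_{ii}}\;\mathcal As_i=(L\theta)_i$.*

*Proof.* Let $\xi\sim\mathcal N(0,I_N)$ be independent of $\zeta$. For $\theta\in\mathbb B$, put

$$Y=\theta^\top\xi+\sqrt{1-\|\theta\|^2}\;\zeta,\qquad W(y)=\frac{P_D(y)+y}{\mathbb EP_D(\zeta)},$$

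and define

$$\mathcal A\Gamma(\theta)=\mathbb E\big[W(Y)\,\Gamma(\operatorname{sign}(L\xi))\big], \tag{9}$$

where the sign is taken coordinatewise and $\operatorname{sign}0=1$.

(a) The variable $Y$ is standard normal, so $\mathbb EW(Y)=1$.

(b) By Lemma 6, $W$ is a nonnegative univariate polynomial. It is therefore a sum of squares of polynomials of degree at most $D/2$. Let $a$ be one of them. Expanding $a(Y)$ in powers of $\zeta$ and separating even from odd powers gives

$$a(Y)=a_0+\sqrt{1-\|\theta\|^2}\;a_1.$$

Here $a_0$ and $a_1$ are polynomials in $(\theta,\xi,\zeta)$ whose degrees in $\theta$ are at most $D/2$ and $D/2-1$. The product $a_0a_1$ is odd in $\zeta$. Hence, with $\Gamma$ evaluated at $\operatorname{sign}(L\xi)$,

$$\mathbb E[a(Y)^2\,\Gamma]=\mathbb E[a_0^2\,\Gamma]+(1-\|\theta\|^2)\,\mathbb E[a_1^2\,\Gamma].$$

For $\Gamma\ge0$, both expectations on the right are sums of squares in $\theta$, because their Gram matrices are averages of positive semidefinite matrices. This proves (b). By linearity, (9) is a polynomial of degree at most $D$ for every $\Gamma$.

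(c) Since $L$ is lower triangular, $\Gamma(\operatorname{sign}(L\xi))$ is a function of $\xi_1,\dots,\xi_i$. Given these variables, $Y$ is normal with mean $\sum_{l\le i}\theta_l\xi_l$ and variance $1-\sum_{l\le i}\theta_l^2$. This law does not involve $\theta_{i+1},\dots,\theta_N$.

(d) If $S_{ii}=0$, both sides vanish. Otherwise, $P_D(Y)$ is even under $(\xi,\zeta)\mapsto(-\xi,-\zeta)$ and $\operatorname{sign}(L\xi)_i$ is almost surely odd, so their product has mean zero. The $i$th row of $L$ has length $\sqrt{S_{ii}}$. Decomposing $\xi$ along this row gives

$$\mathbb E[Y\operatorname{sign}(L\xi)_i]=\sqrt{2/\pi}\;(L\theta)_i/\sqrt{S_{ii}}.$$

It remains to divide by $\mathbb EP_D(\zeta)=\kappa_D\sqrt{2/\pi}$. ∎

## VI. Safe Model Predictive Control

With these predictions, we optimize an arbitrary objective $J_n$ over plans of degree $D$:

$$\begin{aligned}
\underset{U_0,\dots,U_{T-1}}{\text{minimize}}\quad&J_n(U_0,\dots,U_{T-1})\\
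\text{subject to}\quad&\text{the predictions (8)},\\
&b-a^\top(X_t,U_t)\in\mathcal C_D&&\text{for each inequality }a^\top z\le b\text{ of }\mathcal Z_t,\ t<T,\\
&b-a^\top X_T\in\mathcal C_D&&\text{for each inequality }a^\top x\le b\text{ of }\mathcal X_{\rm safe}.
\end{aligned}\tag{10}$$

We say that (10) *admits* an input $u$ if it has a feasible point with $U_0=u$. Algorithm 1 combines (10) with the fallback rule of [1]. A stored plan keeps the maps $\ell_t$ and the matrix $L$ with which it was computed.

> **Algorithm 1:** Safe MPC with polynomial feedback
>
> Set $\Pi\leftarrow\pi_{\rm safe}$. For $n=0,1,\dots$:
> 1. Obtain an objective, a horizon, a reference and radii from a planner.
> 2. If a feasible point of (10) is found, let $\Pi$ be this plan followed by $\pi_{\rm safe}$.
> 3. Apply the next input of $\Pi$.
> 4. Update the GP with the observed transition.

We can now state the main result.

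**Theorem 11.** *Let Assumptions 1 and 2 hold, let the initial state lie in $\mathcal X_{\rm safe}$, and fix $\alpha>0$ and an even $D\ge2$. Then the following holds for every planner.*

- *(i) The system (1) is $\delta$-safe under Algorithm 1.*
- *(ii) At every time $n$, problem (10) admits the first input of every return strategy in the corridor (4) with tolerance*

$$w_{t,j}(z)=\kappa_D\sqrt{1+\alpha}\,\Big[\beta_n\sigma_{n,j}(z)+\big(1+\sqrt{pT/\alpha}\big)\rho_{t,j}\Big], \tag{11}$$

  *where $\kappa_2=\sqrt{\pi/2}$ and $\kappa_D\le1+8/D$.*
- *(iii) Suppose that the corridor and $\mathcal X_{\rm safe}$ have $m$ inequalities in total. Then the constraints of (10) are linear equations in at most $qT(pT+1)^D$ coefficients and $2m$ positive semidefinite matrices of order at most $(pT+1)^{D/2}$.*

*Proof.* (i) We work on the confidence event, which covers all $n$ and all references at once. We claim that following $\Pi$ forever from the current state always satisfies the constraints. Initially this is Assumption 2, and it remains true after a step of $\Pi$. If $\Pi$ is replaced, the new plan is valid because elements of $\mathcal C_D$ are nonnegative on $\mathbb B$. The claim then follows from Lemma 9 and Assumption 2.

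(ii) Let $(\pi_t)$ be a return strategy with tolerance (11). For $s\in\{\pm1\}^N$, define $x_0(s)=x$, $u_t(s)=\pi_t(x_0(s),\dots,x_t(s))$ and

$$x_{t+1,j}(s)=\ell_{t,j}(z_t(s))+\kappa_D\sqrt{S_{ii}}\;s_i,\qquad i=pt+j. \tag{12}$$

We first show by induction that this sequence satisfies (2). Suppose that its first $t$ transitions do. They can be continued with zero errors, so $z_t=z_t(s)\in\mathcal Z_t$ by Definition 4. From (6),

$$\sqrt{S_{ii}}\le\sqrt{1+\alpha}\,\Big[\beta_n\sigma_{n,j}(z_t)+\|\psi_j(z_t)-\psi_j(\bar z_t)\|+\sqrt{N/\alpha}\;\rho_{t,j}\Big].$$

Using (5) and $\kappa_D\sqrt{1+\alpha}\ge1$, we obtain

$$|x_{t+1,j}(s)-F_j(z_t)|\le|\ell_{t,j}(z_t)-F_j(z_t)|+\kappa_D\sqrt{S_{ii}}\le w_{t,j}(z_t).$$

This completes the induction. Hence $z_t(s)\in\mathcal Z_t$ and $x_T(s)\in\mathcal X_{\rm safe}$ for all $s$.

Now set $U_t=\mathcal Au_t$ and $X_t=\mathcal Ax_t$, coordinate by coordinate. Since $u_t(s)$ depends only on $s_1,\dots,s_{pt}$, Lemma 10(c) shows that $(U_t)$ is a plan. By (a), $U_0=\pi_0(x)$ and $X_0=x$. Applying $\mathcal A$ to (12) and using (a) and (d) gives (8). For each inequality $a^\top z\le b$ of $\mathcal Z_t$, properties (a) and (b) give

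$$b-a^\top(X_t,U_t)=\mathcal A(b-a^\top z_t)\in\mathcal C_D.$$

The terminal inequalities follow in the same way, so the plan is feasible.

(iii) There are at most $(N+1)^D$ monomials of degree at most $D$. The coefficients of $X_t$ are affine in those of the plan, and each membership in $\mathcal C_D$ uses two Gram matrices. ∎

For smooth models and narrow corridors, the whole loss is small.

**Corollary 12.** *Let $\eta\in(0,1]$, $\alpha=\eta/2$ and $D=2\lceil8/\eta\rceil$. Then the leading factor in (11) is at most $1+\eta$. Suppose further that all remainders are those of Lemma 7 and that $Mr_t^2\le\eta^3\varepsilon/(144\,pT)$ for all $t$. Then (10) admits the first input of every return strategy in the corridor with tolerance $(1+\eta)\beta_n\sigma_{n,j}+\eta\varepsilon$.*

*Proof.* The factor is at most $(1+\eta/2)(1+\eta/4)\le1+\eta$. With $\nu=r_t\sqrt{M/\varepsilon}\le1$, we have $\rho_{t,j}\le(1+\sqrt2)\nu\varepsilon$. The remainder term in (11) is thus at most $2(1+\sqrt2)^2\sqrt{pT/\eta}\;\nu\varepsilon\le\eta\varepsilon$. A return strategy for one tolerance is also one for any smaller tolerance. ∎

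**Remark 13.** The proof of (i) only needs each adopted plan to return safely on the confidence event. Algorithm 1 may therefore also adopt plans certified by any other test with this property, such as interval-based tubes. No previously certified input has to be given up when the remainders are large.

The comparison extends from feasibility to performance.

**Corollary 14.** *Let the stage cost $c=\max_lc_l$ be a maximum of finitely many affine functions. Add to (10) a scalar $J$, polynomials $C_t$ of degree at most $D$, and the constraints $C_t-c_l(X_t,U_t)\in\mathcal C_D$ and $J-\sum_tC_t\in\mathcal C_D$. On the confidence event, $J$ bounds the cost of executing the plan on (1). The infimum of $J$ is at most the worst-case cost of any return strategy in Theorem 11(ii).*

*Proof.* The first claim follows from Lemma 9. For the second, take $C_t=\mathcal A\,c(z_t)$ and $J=\max_s\sum_tc(z_t(s))$ in the proof of Theorem 11, and use Lemma 10(a) and (b). ∎

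## VII. Limits of Safe Predictive Control

In this section, we compare (10) with earlier certificates and ask which terms of (11) are necessary. All instances have $n=0$, initial state $0$ and a kernel that does not depend on $z$. Thus $g$ is an unknown constant vector. When $h$ is linear, we take $r_t=\infty$, $\ell_t=h$ and $\rho=0$, and $\alpha$ can be arbitrarily small.

### A. Comparison with interval-based tubes

Affine feedback certified against the intervals, as in [1], can lose a factor of order $\sqrt p$. This holds even with optimal gains and exact reachable sets.

**Example 15.** Let $d$ be a power of two, and let $Q\in\mathbb R^{d\times d}$ be orthogonal with entries $\pm d^{-1/2}$. The state is $(a,b,c,v)\in\mathbb R^{3d+1}$, the input is $(u,u')\in\mathbb R^{d+1}$, and

$$a^+=g,\qquad b^+=Qa,\qquad c^+=u,\qquad v^+=u'.$$

Only $a^+$ is uncertain, with intervals $\pm\varepsilon$ and $\varepsilon\le1$. Let $\mathcal X=\{|b_i|\le c_i,\ \sum_ic_i\le d\}$ and $\mathcal X_{\rm safe}=\mathcal X\cap\{\|a\|_\infty\le1,\ v=0\}$. Take $\pi_{\rm safe}=(|Qa|,0)$.

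Since $\|Qa\|_1\le d\|a\|_\infty$, the input $(0,1)$ followed by $\pi_{\rm safe}$ is a return strategy for errors up to $1$ in $a$. By Theorem 11, quadratic plans admit this input for all $\varepsilon\le0.79$ when $\alpha$ is small.

Any return strategy with this first input needs $T\ge2$. Suppose that its second input is affine in $a$. Averaging $u_i(a)\ge|(Qa)_i|$ over opposite vertices of $[-\varepsilon,\varepsilon]^d$ gives $u_i(0)\ge\sqrt d\,\varepsilon$ for each $i$. Hence $\varepsilon\le d^{-1/2}$.

Problem (10) can also be feasible when no return strategy exists at all.

**Example 16.** Let $x^+=x+u+g$ be scalar, with $\beta_0\sigma_0=1$, $\mathcal X=\mathcal U=[-4,4]$, $\mathcal X_{\rm safe}=[-\frac12,\frac12]$ and $\pi_{\rm safe}(x)=-x$. The last error in (2) spreads $x_T$ over an interval of length $2$, so there is no return strategy of any length. For $T=2$, however, both entries of $L\theta$ equal $e=\sqrt{1+\alpha}\,\theta_1$. For $\alpha\le1$ and every $|U_0|\le1$, the law $U_1=-U_0-2e$ gives $X_2=0$. It is feasible for (10), since $1\pm\theta_1\in\mathcal C_2$.

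### B. The degree of the feedback

The next result applies to every method with affine or quadratic feedback, even one that propagates the confidence ellipsoid exactly.

**Theorem 17.** *For every $\kappa\in[1,\sqrt{\pi/2})$ there is a linear instance with $T=2$ that has a return strategy with tolerance $\kappa\beta_0\sigma_0$ but no valid quadratic plan. For affine plans, the same holds for every $\kappa\ge1$.*

*Proof.* Take unit vectors $v_1,\dots,v_l\in\mathbb R^d$. The state is $(a,b)\in\mathbb R^{2l}$, the input is a probability vector $(u_s)$ indexed by $s\in\{\pm1\}^l$, and

$$a^+=g,\qquad b^+=a-\kappa\sum_su_ss.$$

Choose the kernel so that the coordinate $a_i$ has feature $\psi_i=v_i$ and $b$ has no uncertainty. Let $\mathcal X=\mathcal X_{\rm safe}=\{\|a\|_\infty\le\kappa,\ b=0\}$. Writing $a/\kappa$ as a convex combination of vertices gives both $\pi_{\rm safe}$ and the return strategy.

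The recursion (7) is linear. A valid plan therefore yields polynomials $u_s(y)$, of no larger degree, that satisfy on the unit sphere

$$u_s(y)\ge0,\qquad\sum_su_s(y)=1,\qquad\kappa\sum_su_s(y)s_i=v_i^\top y.$$

Multiply the last equation by $v_i^\top y$, and average over $i$ and over uniform $y$ on the sphere. With $m_s=\frac1l\sum_is_iv_i$, this gives

$$\frac1d=\kappa\sum_s\mathbb E[u_s(y)\,m_s^\top y]. \tag{13}$$

The vertices of an inscribed cube have the same moments as the sphere up to order three. Take a cube with one axis along $m_s$, so that $m_s^\top y\le\|m_s\|/\sqrt d$ at its vertices. For quadratic $u_s$, the term in (13) is then at most $\|m_s\|\,\mathbb Eu_s/\sqrt d$. For affine $u_s=c+b^\top y$, nonnegativity gives $\|b\|\le c$, and the term is at most $\|m_s\|\,\mathbb Eu_s/d$. With $\bar m=\max_s\|m_s\|$, we conclude that $\kappa\ge1/(\sqrt d\,\bar m)$ for quadratic plans and $\kappa\ge1/\bar m$ for affine plans.

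Finally, $\bar m=\sup_{\|y\|=1}\frac1l\sum_i|v_i^\top y|$. For independent uniform $v_i$, the uniform law of large numbers gives $\bar m\to\mathbb E|y_1|$ as $l\to\infty$. Since $\sqrt d\,\mathbb E|y_1|\to\sqrt{2/\pi}$ as $d\to\infty$, both claims follow. ∎

### C. The remainder term

For nonlinear systems, no efficient controller achieves a purely multiplicative guarantee. We use the hardness of Max-Cut [20]. Let $\mathrm{mc}$ be the largest fraction of edges in a cut of a graph. There is a rational $\gamma\in(0,1)$ such that, given a graph and a rational $a\in[0,1]$, it is NP-hard to distinguish $\mathrm{mc}\ge a$ from $\mathrm{mc}\le a-\gamma$.

**Theorem 18.** *Let $c=\gamma/128$, and fix rational $M,r,\varepsilon>0$ with $Mr\le1$ and $\varepsilon\le cMr^2$. Consider instances with $\beta_0\sigma_{0,j}\le\varepsilon$ and an explicit piecewise quadratic $h$ whose first-order Taylor remainders are at most $\frac M2\|z-\bar z\|_\infty^2$ in each coordinate. Each instance includes a reference and a proposed input $u^*$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no controller that computes its first input in randomized polynomial time has both of the following properties.*

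- *(a) It is $\frac14$-safe for every $g$ that satisfies Assumption 1.*
- *(b) It applies $u^*$ with probability at least $\frac12$ whenever $u^*$ starts a return strategy with tolerance $cMr^2$ in the corridor of radius $r$.*

*Proof.* Take a graph with $d$ vertices and edge set $E$. The convex function $C(y)=\frac1{4|E|}\sum_{ij\in E}(y_i-y_j)^2$ has maximum $\mathrm{mc}$ on $[-1,1]^d$. Let $\chi(y)=2y-y|y|$ for $|y|\le1$, and $\chi(y)=\operatorname{sign}y$ otherwise.

Put $R=r/2$, $A=MR^2/2\le R$ and $\tau=\gamma/16$, so that $cMr^2=\tau A$. Let $\nu=\varepsilon/(3dA)<1$, let $l$ be the least integer with $2^l\ge\nu^{-2}$, and let $H=2l+3$. The state is $(v,b,o,y)\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R^H$, and $h$ is given by

$$v_i^+=A\chi(b_i/R),\quad b^+=\tfrac RAv,\quad o^+=A\,C(b/R),\quad y_1^+=u,\quad y_{i+1}^+=y_i/2.$$

Its Taylor remainders are at most $(A/R^2)\|z-\bar z\|_\infty^2$, as required. The kernel is $(\varepsilon/3)^2I$ on the coordinates $v$ and zero elsewhere. We take $B=1$, so that $\beta_0<3$. Let $u^*=2^{H-1}(3-a+\gamma/2)A$, $\mathcal U=[0,u^*]$, $\mathcal X=\{o+y_H\le3A\}$ and

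$$\mathcal X_{\rm safe}=\{|v_i|\le(1+\tau)A,\ \ |b_i|\le(1+2\tau)R,\ \ |o|\le2A,\ \ |y_i|\le2\tau A\}.$$

This box is invariant under $u=0$ and errors up to $\tau A$ in every coordinate. For the coordinate $o$, this follows from

$$-\tau A\le o^+\le A\big((1+2\tau)^2\,\mathrm{mc}+\tau\big)\le A(\mathrm{mc}+6\tau).$$

Hence Assumption 2 holds with $\pi_{\rm safe}=0$. The reference is the error-free trajectory under the inputs $u^*,0,\dots,0$, with $T=H+1$. The instance has polynomial size.

Suppose that $\mathrm{mc}\le a-\gamma$. Under these inputs and errors up to $\tau A$, the deviation from the reference stays in the box, whose radius is at most $r$. The reference has $y_H\ne0$ only at time $H$, when

$$o+y_H\le A(a-\gamma+6\tau)+(3-a+\gamma/2)A+2\tau A=3A.$$

At time $H+1$ the reference is zero. So $u^*$ starts a return strategy, and by (b) it is applied with probability at least $\frac12$.

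Suppose instead that $\mathrm{mc}\ge a$, attained by $s\in\{\pm1\}^d$. The error $g=\varepsilon s/(3d)$ has RKHS norm at most $1$. At time $2i$ we have $b=R\omega_is$, where $\omega_0=0$ and

$$\omega_{i+1}=\chi(\omega_i)+\nu=1-(1-\omega_i)_+^2+\nu.$$

Thus $(1-\omega_i)_+\le(1-\nu)^{2^{i-1}}$ for $i\ge1$, and $\omega_{l+1}\ge1-e^{-1/\nu}+\nu\ge1$. It follows that $o\ge aA$ at time $H$. If the first input is $u^*$, then $o+y_H>3A$ at that time, whatever the later inputs are. By (a), $u^*$ is applied with probability at most $\frac14$.

The first input is computed without any observation of $g$. Repeating its computation therefore distinguishes the two cases. ∎

Since $\varepsilon$ may be arbitrarily small in Theorem 18, an additive term of order $Mr^2$ is necessary whatever the leading factor. Together with Corollary 12, this places the limit of a tractable comparison at corridor radius $\sqrt{\varepsilon/M}$, up to a factor of order $\sqrt{pT}$ for fixed $\eta$.

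## VIII. Practical Considerations

We describe a cheaper special case of (10) and the effect of solving (10) inexactly.

### A. Symmetric tubes

Validity of an affine plan is a second-order cone constraint. Such plans suffice to compete with tubes that are symmetric about the reference, such as ellipsoids and zonotopes, whatever feedback acts inside them.

**Corollary 19.** *Let $\bar x_0=x$ and $\bar x_{t+1}=\ell_t(\bar z_t)$. Consider a return strategy with first input $\bar u_0$ and tolerance (11) with $\kappa_D$ replaced by $1$. Suppose that its trajectories also satisfy $2\bar z_t-z_t\in\mathcal Z_t$ and $2\bar x_T-x_T\in\mathcal X_{\rm safe}$. Then there is a valid affine plan with first input $\bar u_0$.*

*Proof.* Define $z_t(s)$ by (12) with factor $1$, and let

$$\mathcal A_1\Gamma(\theta)=\sqrt{\pi/2}\;\mathbb E[\theta^\top\xi\;\Gamma(\operatorname{sign}(L\xi))].$$

By the arguments of Lemma 10, this map has property (c), and property (d) with factor $1$. Hence $(X_t,U_t)=\bar z_t+\mathcal A_1(z_t-\bar z_t)$ is a plan that obeys (8). For an inequality $a^\top z\le b$ of $\mathcal Z_t$, symmetry gives $|a^\top(z_t-\bar z_t)|\le b-a^\top\bar z_t$. Since $|\mathcal A_1\Gamma(\theta)|\le\|\theta\|\max|\Gamma|$, the plan satisfies the inequality on $\mathbb B$. The terminal inequalities are treated in the same way. ∎

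### B. Finite precision

Fix $D$ and a first input. Suppose that the data of (10) are rational and the radii are finite. Suppose also that the strategy in Theorem 11 meets each inequality at the steps $t\ge1$ with slack $\Delta>0$. Its averaged plan then remains feasible when $\Delta$ is subtracted from the corresponding constraint polynomials.

This solution has at most exponential magnitude. Indeed, its polynomials are bounded on the cube $[-\frac1{2N},\frac1{2N}]^N$, on which $1-\|\theta\|^2\ge\frac12$. The moment matrices of this cube are rational, positive definite and of polynomial size. Integrating over the cube therefore bounds both the coefficients and the traces of the Gram matrices.

We can thus minimize the largest $\ell_1$ mismatch of coefficients in the tightened constraints over a bounded convex set of plans and positive semidefinite Gram matrices. The minimum is zero, and the ellipsoid method [21] reaches mismatch $\Delta$ in time polynomial in the input length and $\log(1/\Delta)$. Such a mismatch changes a polynomial by at most $\Delta$ on $\mathbb B$. The computed plan is therefore valid, which is all that Lemma 9 requires.

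## IX. Conclusion

We strengthened the safety theorem of Koller et al. for GP models with a bound on conservatism. Within a corridor, a semidefinite program of polynomial size keeps the system $\delta$-safe and matches arbitrary feedback on the confidence intervals, up to a factor $1+\eta$ and a linearization remainder. We determined the exact factor for quadratic feedback and showed that efficient controllers cannot avoid a remainder unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It remains open whether the factor $\sqrt{pT}$ on the remainder can be removed.
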